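# When Can Stopping Alone Beat Convergence? Stein Thresholds for Test-Time Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, test-time training (TTT) run to convergence is least squares, which James–Stein shrinkage improves for every signal. This fact has been offered as a reason to stop early, but the James–Stein estimator is not an iterate of gradient descent. We ask whether a data-driven number of steps can itself dominate convergence, allowing every measurable and possibly randomized rule. We obtain three results. (1) For the prompt loss, and for any loss weighted by a function of the prompt kernel, a dominating rule exists if and only if the smallest positive eigenvalue has multiplicity at least three. (2) If a worst-case excess risk $\varepsilon$ is tolerated, the best gain at a given signal is $\varepsilon^\gamma$ up to logarithms, where $\gamma$ is an explicit product over the spectrum. (3) For a simple spectrum and a generic query loss, the answer changes and is governed by a fractional dimension $D^\star$ built from eigenvalue ratios. A dominating rule exists when $D^\star>2$, and none exists when $D^\star<2$.

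## 1. Introduction

TTT adapts a pretrained model by taking gradient steps on test-time data (Sun et al., 2020). Wakayama (2026) analyzes it in a linearized model, where $T$ steps map the prompt residuals $r$ to
$$\hat f_T=\{I-(I-\rho K)^T\}\,r$$
for a prompt-induced kernel $K$. To explain why too many steps hurt, Proposition 6.2 of that paper invokes Stein's phenomenon: when $K$ has rank at least three, the James–Stein estimator dominates the limit $\hat f_\infty$. The paper then selects $T$ from the prompt by maximizing an evidence.

These two steps concern different estimators. James–Stein shrinks every eigendirection by the same factor. Gradient descent shrinks them at different exponential rates, and a stopping rule controls all the factors through one number. We therefore ask: *is there a rule for choosing $T$ whose risk never exceeds that of $T=\infty$ and is sometimes smaller?* We establish three claims.

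**(C1)** For losses aligned with $K$, such a rule exists exactly when the smallest positive eigenvalue has multiplicity at least three. This is a case of a criterion for general regularization paths, which also covers iterate averaging and ridge (Thm. 3.2, Cor. 3.3).

**(C2)** For aligned losses, we determine the exact exponent in the trade-off between gain at one signal and worst-case harm (Thm. 4.1).

**(C3)** Query losses that couple the eigendirections can restore domination. We locate the threshold for simple spectra (Thm. 5.1).

### 1.1 Related Work

**Early stopping.** Data-driven stopping rules are known to attain minimax rates and oracle inequalities (Raskutti et al., 2014; Blanchard et al., 2018). Yao et al. (2026) prove asymptotic guarantees for a likelihood-based rule closely related to the evidence rule. Ali et al. (2019), Wu et al. (2025) and Kim et al. (2026) compare gradient descent with ridge and principal component regression on every instance. Those comparisons use deterministic or oracle tuning and allow constant factors, so they do not decide exact domination by a data-driven rule.

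**Minimax shrinkage.** The closest results concern shrinkage in a fixed direction and adaptive ridge. Bock (1975) showed that spherically symmetric shrinkage can dominate precisely when a trace exceeds twice the largest eigenvalue; Tan (2015) reviews this and treats other fixed directions. Strawderman (1978) and Maruyama and Strawderman (2005) construct minimax ridge-type estimators. Casella (1980) gives necessary and sufficient conditions within a class of ridge rules. Our impossibility results assume nothing about the form of the rule, and along the gradient path the shrinkage direction itself varies with $T$.

**Doing well at a point.** Hodges and Lehmann (1952) and Bickel (1983) study how much can be gained under a cap on the maximum risk. Section 4 poses their problem on the gradient path.

## 2. Setup: paths, stopping rules, and gain

We use the model behind Wakayama's Proposition 6.2.

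**Assumption 2.1 (Gaussian residuals).** The kernel $K=\Phi\Phi^\top\ne0$ is fixed, $r\sim\mathcal N(f_\star,\sigma^2I_n)$ with $\sigma$ known, and $f_\star$ is an arbitrary vector in $\mathcal S=\operatorname{range}(K)$.

Rescale so that $\sigma=1$, and identify $\mathcal S$ with $\mathbb R^d$. Then $z:=\Pi_{\mathcal S}r\sim\mathcal N(\mu,I_d)$ with $\mu=f_\star$. Let $\lambda_1<\dots<\lambda_J$ be the distinct positive eigenvalues of $K$, with multiplicities $m_j$ and eigenprojectors $P_j$. Write $z_j=P_jz$ and $\mu_j=P_j\mu$.

**The gradient path.** For $0<\rho<1/\lambda_J$,
$$\hat f_t=z-S_tz,\qquad S_t=\sum_j s_j(t)P_j,\qquad s_j(t)=e^{-t\ell_j},\tag{1}$$
where $\ell_j=-\log(1-\rho\lambda_j)$, $t\in\mathbb N_0\cup\{\infty\}$ and $S_\infty=0$. Gradient flow has the same form with $\ell_j=\lambda_j$ and $t\in[0,\infty]$. Our results for the gradient path cover both.

**Stopping rules.** A stopping rule is any Markov kernel that draws a time $T$ given $z$. It may depend on $K$ and on the loss. The component of $r$ outside $\mathcal S$ is independent noise and counts as randomization. Evidence maximization, sampling from a Gibbs posterior over $T$, the discrepancy principle and minimization of Stein's unbiased risk estimate are all stopping rules.

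**Losses.** We use $\|v\|_W^2=v^\top Wv$ with $W\succ0$ on $\mathcal S$. The prompt loss has $W=I$.

At a query $x$ with prompt–query vector $k_x$, TTT outputs $k_x^\top K^\dagger\hat f_T$. Its mean squared distance from the noiseless correction $k_x^\top K^\dagger f_\star$ is the loss with
$$W=K^\dagger\,\mathbb E_x[k_xk_x^\top]\,K^\dagger .$$
We call $W$ *aligned* if $W=\sum_jw_jP_j$. The prompt loss is aligned. So is the query loss for isotropic query features, where $W=K^\dagger$.

**Gain.** The gain of a rule over convergence is
$$\Delta(\mu)=\operatorname{tr}W-\mathbb E_\mu\|\hat f_T-\mu\|_W^2 .$$
A rule is *safe* if $\Delta\ge0$ everywhere. It *dominates* if it is safe and $\Delta\not\equiv0$. Since $z$ is minimax, the safe rules are exactly the minimax ones.

## 3. When does stopping dominate? Aligned losses

For an aligned loss, only the end of the path matters. We state this for a class of paths that includes (1).

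**Assumption 3.1 (Regular path).** The loss is aligned, $S_t=\sum_js_j(t)P_j$ with $0<s_j(t)\le1$ for finite $t$, and $S_\infty=0$. There are an index $*$, numbers $\beta_j\in[0,1]$ with $\beta_*=1$, and constants $\alpha,c,C>0$ such that
$$|w_js_j(t)-\beta_jw_*s_*(t)|\le Cs_*(t)^{1+\alpha}\quad\text{for all }j,t.\tag{2}$$
There are also finite times $t_1,t_2,\dots$ with $c\le s_*(t_{k+1})/s_*(t_k)\le1/2$.

Define the *terminal dimension* $D_\infty=\sum_jm_j\beta_j$.

**Theorem 3.2 (Terminal dimension).** *Under Assumption 3.1:*

1. *If $D_\infty>2$, some stopping rule has $\Delta(\mu)>0$ for every $\mu$.*
2. *If $D_\infty<2$, or if $D_\infty=m_*=2$, every safe rule has $T=\infty$ almost surely.*

For the gradient path, take $*=1$ and $\beta_j=0$ for $j>1$, so that $D_\infty=m_1$. The averaged iterate $t^{-1}\sum_{k<t}\hat f_k$ and ridge with penalty $1/t$ have, respectively,
$$s_j(t)=\frac{1-(1-\rho\lambda_j)^t}{t\rho\lambda_j}\qquad\text{and}\qquad s_j(t)=\frac1{1+t\lambda_j}.$$
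Both are regular with $\alpha=1$ and $\beta_j\propto w_j/\lambda_j$.

**Corollary 3.3.** *Let the loss be aligned.*

1. *On the gradient path, a dominating rule exists if and only if $m_1\ge3$.*
2. *For averaged iterates and for ridge, a dominating rule exists if $\sum_jm_jw_j/\lambda_j>2\max_jw_j/\lambda_j$. None exists if the reverse strict inequality holds.*

**Interpretation.** A safe rule must shrink very little when the residuals are large, so it must stop late. At late times, nearly all the remaining shrinkage lies in the slowest eigenspace, and Stein's phenomenon needs three dimensions there.

Suppose the smallest eigenvalue is simple. Then every rule that stops with positive probability loses to convergence at some signal, however large the rank of $K$. This includes the evidence rule.

> **Takeaway (C1).** Under an aligned loss, the last iterate has a Stein effect only if the smallest eigenvalue is at least triple. Averaging the iterates replaces this degeneracy by an open condition on the spectrum.

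## 4. How much gain does a small harm buy?

Since exact safety is usually impossible, we relax it. For a signal $\mu_0$, let
$$G(\varepsilon;\mu_0)=\sup\bigl\{\Delta(\mu_0):\ \Delta(\mu)\ge-\varepsilon\text{ for all }\mu\bigr\},$$
where the supremum is over stopping rules on the gradient path. Define
$$b_j=\sum_{i<j}m_i\Bigl(1-\frac{\ell_i}{\ell_j}\Bigr),\qquad \gamma=\prod_{j=1}^J\Bigl(1-\frac{m_j}{2+b_j}\Bigr)_+ .\tag{3}$$

**Theorem 4.1 (Gain–harm exponent).** *Fix the gradient path, an aligned loss and $\mu_0$. There is a constant $C$ such that, for all sufficiently small $\varepsilon>0$,*
$$\frac{\varepsilon^\gamma}{\log^C(1/\varepsilon)}\ \le\ G(\varepsilon;\mu_0)\ \le\ C\varepsilon^\gamma .$$

For $d=1$ the exponent is $1/2$. For a simple spectrum, $0\le b_j\le j-1$ gives
$$2^{-d}\le\gamma\le\frac1{d+1}.$$
Clustered rates approach the lower end, and widely separated rates approach the upper end. Every eigenvalue affects the price of a gain, although only the smallest decides whether that price can be zero.

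Theorem 4.1 does not imply Corollary 3.3. For example, $m_1=1$ and $m_2=3$ give $\gamma=0$, yet no rule dominates.

**Origin of the product.** The rule that attains the bound shrinks eigenspace $j$ only when the residuals in all slower eigenspaces are close to zero. The volume of this event produces $b_j$. The harm caused at level $j$ is paid for by the gain from level $j-1$, so the exponents multiply.

> **Takeaway (C2).** With a simple spectrum, a small gain $g$ costs a worst-case excess risk of $g^{1/\gamma+o(1)}$. This cost is always positive, and its exponent lies between $d+1$ and $2^d$.

## 5. Query losses: a fractional Stein dimension

A query distribution need not share eigenvectors with the prompt. Assume now that the spectrum is simple, so $J=d$, and work in the eigenbasis ordered by increasing eigenvalue.

Write $W=LL^\top$ with $L$ the lower triangular Cholesky factor. Call $W$ *fully coupled* if neither $L$ nor $L^{-1}$ has a zero below the diagonal. Such matrices form an open subset of the positive definite cone, of full Lebesgue measure. Define
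$$c_{ji}=1-2\Bigl|1-\frac{\ell_i}{\ell_j}\Bigr|,\qquad D_j=\sum_{i\le j}c_{ji}+\sum_{i>j}(c_{ji})_+,\qquad D^\star=\max_jD_j .\tag{4}$$

**Theorem 5.1 (Threshold for query losses).** *Consider the gradient path with a simple spectrum.*

1. *If $D^\star>2$, then for every fully coupled $W$ some stopping rule has $\Delta(\mu)>0$ for every $\mu$.*
2. *If $D^\star<2$, then for every $W\succ0$, every safe rule has $T=\infty$ almost surely.*

**Examples.** If $\ell_3\le\frac54\ell_1$, then $D_1>2$. This covers gradient flow with eigenvalues $k^{-a}$, $1\le k\le d$, for any $a>0$ and all large $d$. If instead $\ell_{j+1}\ge\frac32\ell_j$ for every $j$, then $D^\star\le4/3$ in every dimension. For three rates proportional to $(1,a,a^2)$ with $a>1$, the threshold is
$$a=\frac{1+\sqrt{17}}4\approx1.28 .$$
Below this value almost every loss admits a dominating rule, although no aligned loss does. Above it no loss does.

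**Geometry of the threshold.** By Stein's identity, the gain is the expected divergence of a vector field minus a quadratic cost. Under an aligned loss, the field always points away from each coordinate hyperplane. Under a coupled loss, shrinkage in a slow coordinate can cancel the effect of a fast one. The field can then be steered along a curved tube whose volume up to length $u$ grows like $u^{D_j}$. The tube supports a Stein effect when this growth exponent exceeds two.

> **Takeaway (C3).** Misalignment between query and prompt can make safe stopping possible. For almost every query loss, the threshold depends only on ratios of the convergence rates.

## 6. Discussion

Inadmissibility of converged TTT does not by itself justify early stopping. Whether the number of steps can deliver a uniform improvement depends on $m_1$ for aligned losses and on $D^\star$ for generic ones.

**Novelty boundary.** Theorem 3.2(1) is a direct adaptation of the classical James–Stein calculation. The impossibility proofs follow the method of Blyth (1951), with cutoffs as in Brown and Hwang (1982) and a prior of Strawderman (1971). The tube construction is inspired by Brown's (1971) link between inadmissibility and transience, and by the finite-energy flows of Lyons (1983). To our knowledge, Theorem 3.2(2) for arbitrary rules on these paths, the exponent (3) and the threshold (4) are new.

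**Scope and future directions.** We assume a fixed kernel and Gaussian noise of known variance, and our constants are not uniform in $d$. The constructed rules are randomized, and those of Sections 4 and 5 often return $T=\infty$. They are existence proofs, and their gains may be very small. We leave open the equality case of Corollary 3.3(2), the case $D^\star=2$, losses that are neither aligned nor fully coupled when $D^\star>2$, and non-aligned losses with repeated eigenvalues.

---

# Appendix

## A. Roadmap

Appendix B records three standard identities. Appendices C.1, C.2 and C.3 prove Theorems 3.2, 4.1 and 5.1, and can be read independently.

We write $\varphi$ for the standard normal density and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on the path, $W$, $\mu_0$ and auxiliary parameters held fixed, but not on a parameter that is sent to a limit unless a subscript says so. Symbols introduced in a proof are local to it.

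## B. Basic identities

Put $\xi=S_Tz$ and $\bar\xi(z)=\mathbb E[\xi\mid z]$. Expanding the loss gives
$$\Delta(\mu)=\mathbb E_\mu\bigl[2\xi^\top W(z-\mu)-\|\xi\|_W^2\bigr].$$

**Stein's identity.** If $\bar\xi$ is locally Lipschitz with polynomially bounded derivative, Gaussian integration by parts (Stein, 1981) gives
$$\Delta(\mu)=\mathbb E_\mu\bigl[2\operatorname{div}(W\bar\xi)-\|\xi\|_W^2\bigr].\tag{5}$$

**Integrated gain.** Suppose only that $\Delta$ is bounded below. The triangle inequality then gives $\sup_\mu\mathbb E_\mu\|\xi\|_W^2<\infty$. For any finite measure $\pi$ with marginal $p=\pi*\varphi$, Fubini's theorem yields
$$\int\Delta\,d\pi=\int\mathbb E\bigl[-2\xi^\top W\nabla p(z)-\|\xi\|_W^2\,p(z)\bigm|z\bigr]dz.\tag{6}$$
This requires no smoothness of the rule.

**Spherical averaging.** For a radial function $g$ on $\mathbb R^m$, integration over each sphere gives
$$\int g(\nu)\frac{\nu}{|\nu|}\varphi(x-\nu)\,d\nu=\frac{x}{|x|}\int g(\nu)\,\psi(|\nu||x|)\,\varphi(x-\nu)\,d\nu .\tag{7}$$
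Here $\psi=I_{m/2}/I_{m/2-1}$ is a ratio of modified Bessel functions, equal to $\tanh$ when $m=1$. It satisfies $0<\psi(v)<1$ for $v>0$, $\psi(v)\sim v/m$ at zero, and $\psi(v)=1-O(1/v)$ at infinity. Hence $\psi(v)\ge v/(v+C)$.

## C. Proofs (by main-text order)

### C.1 Proofs for Sec. 3

Normalize the loss so that $w_*=1$.

#### C.1.1 Proof of Theorem 3.2(1)

Let $F_j$ be the piecewise linear function with $F_j(s_*(t_k))=w_js_j(t_k)$. By (2) and the geometric spacing of the nodes, both $F_j(v)/v$ and $F_j'(v)$ equal $\beta_j+O(v^\alpha)$.

For small $\kappa>0$, put $v=\kappa/(1+|z|^2)$. Choose $T$ between the two consecutive times $t_k,t_{k+1}$ whose values of $s_*$ bracket $v$, with probabilities such that $\mathbb E[s_*(T)\mid z]=v$. Then $(W\bar\xi)_j=F_j(v)z_j$ and $\|\xi\|_W^2\le Cv^2|z|^2\le C\kappa v$. Since $\beta_j\le1$,
$$\operatorname{div}(W\bar\xi)=\sum_j\Bigl\{m_jF_j(v)-2vF_j'(v)\frac{|z_j|^2}{1+|z|^2}\Bigr\}\ge v\,(D_\infty-2-C\kappa^\alpha).$$
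For small $\kappa$, (5) gives $\Delta>0$ everywhere. ∎

#### C.1.2 Proof of Theorem 3.2(2)

Take a safe rule. We may assume $\alpha\le1/10$. Write $x=z_*$, $m=m_*$ and $s=s_*(T)$. Under either hypothesis, we can choose $\eta>0$ with
$$B:=\sum_{j\ne*}\beta_j(m_j+\eta)\le2-m .$$

**Step 1: the other blocks.** Independently for each $j\ne*$, let $\mu_j\mid\tau_j\sim\mathcal N(0,(\tau_j^{-1}-1)I)$ with $\tau_j\sim\mathrm{Beta}(\eta/2,1)$. The marginal density is
$$p_j(z_j)\propto\int_0^1\tau^{(m_j+\eta)/2-1}e^{-\tau|z_j|^2/2}d\tau .$$
Integration by parts in $\tau$ gives $-z_j\cdot\nabla p_j\le(m_j+\eta)p_j$. By (2), these blocks contribute at most $(2Bs+Cs^{1+\alpha})p$ to the integrand of (6). Below, $\mathbb E[\,\cdot\mid x]$ also averages over them under $\prod_{j\neq*} p_j$.

**Step 2: the distinguished block.** Write $\nu=\mu_*$ and $u=|\nu|$. Give $\nu$ the density $a(u)\chi(\nu)^2$, where
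$$a(u)=u^B\exp(-M^{3/2}u^{-\alpha}),\qquad\chi=\min\{1,(2-\log u/\log R)_+\}.$$
Because $m+B\le2$, we have $\int a|\nabla\chi|^2\le C/\log R$.

In (6), move the gradient onto $a\chi^2$. Apply (7) to the term containing $\nabla a$. For the term containing $\nabla\chi$, use
$$4s|x|\chi|\nabla\chi|\le\tfrac13s^2|x|^2\chi^2+12|\nabla\chi|^2 .$$
Since $\Delta\ge0$, letting $R\to\infty$ gives, with $q=a*\varphi$,
$$\frac13\int\mathbb E[s^2\mid x]\,|x|^2q(x)\,dx\le\iint H(x,u)\,a(u)\,\varphi(x-\nu)\,d\nu\,dx.\tag{8}$$
Here
$$H=\sup_{0\le s\le1}s\Bigl\{Cs^\alpha-\frac{s|x|^2}3+2B\Bigl(1-\frac{|x|\psi(u|x|)}u\Bigr)-2\alpha M^{3/2}\frac{|x|\psi(u|x|)}{u^{1+\alpha}}\Bigr\},$$
and $0\le H\le C$ uniformly in $M$.

**Step 3: where $H$ vanishes.** Fix $\delta\in(0,1)$ and put $X=1+|x|$. Suppose $|x|\ge\delta$ and $|x-\nu|\le M\sqrt X$. Then $u\le|x|+M\sqrt X\le2MX$.

The first two terms in the braces have a positive sum only if $s\le CX^{-2}$, so their sum is at most $CX^{-2\alpha}$. From $\psi(v)\ge v/(v+C)$ we also get
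$$1-\frac{|x|\psi(u|x|)}u\le1-\frac{|x|^2}{u|x|+C}\le C\min\{1,MX^{-1/2}\}\le CM^{2\alpha}X^{-\alpha},$$
$$\frac{|x|\psi(u|x|)}{u^{1+\alpha}}\ge\frac{|x|^2}{u^\alpha(u|x|+C)}\ge c_\delta M^{-1-\alpha}X^{-\alpha}.$$
Since $\frac12-\alpha>2\alpha$, it follows that $H=0$ on this set once $M$ is large.

**Step 4: conclusion.** As $a(u)\le1+u$, the set $|x-\nu|>M\sqrt X$ contributes at most $Ce^{-M^2/4}$ to (8). The set $|x|<\delta$ contributes at most $C\int_{|x|<\delta}q$.

The function $q$ is radial, and (7) applied to $\nabla a$ shows that it is nondecreasing in $|x|$. Moreover $q(0)\ge ce^{-M^{3/2}}$. Divide (8) by the value of $q$ at radius $\delta$, and let $M\to\infty$:
$$\int_{|x|\ge\delta}\mathbb E[s^2\mid x]\,|x|^2dx\le C\delta^m .$$
Letting $\delta\to0$ gives $s=0$ almost surely, that is, $T=\infty$. ∎

### C.2 Proofs for Sec. 4

Let $\gamma_j$ be the product of the first $j$ factors in (3), with $\gamma_0=1$. Define
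$$R_j=\varepsilon^{-\gamma_{j-1}/\max(m_j,\,2+b_j)},\qquad R_{J+1}=1 .$$
Then
$$R_j^{m_j}=\varepsilon^{\gamma_j-\gamma_{j-1}},\qquad R_j^{-2-b_j}\ge\varepsilon^{\gamma_{j-1}},\tag{9}$$
with equality in the second relation when $\gamma>0$.

We also have $\varepsilon^{-1/2}\ge R_1\ge\dots\ge R_J\ge1$. Indeed, $b_j$ is nondecreasing, $\gamma_j$ is nonincreasing, and $m_j\ge2+b_j$ forces $R_{j+1}=1$.

#### C.2.1 Upper bound in Theorem 4.1

**Lemma C.1 (Prior for one block).** *Fix $\nu_0\in\mathbb R^m$ and $\eta\in(0,1/2)$, and put $\omega(x)=\min\{|x|^2,|x|^{-2\eta}\}$. For every $R\ge2$ there is a finite measure with mass at least $c$ at $\nu_0$ whose marginal satisfies*
$$p(x)\le Ce^{-|x|^2/(2R^2)},\qquad-x\cdot\nabla\log p(x)\le|x|^2/R^2-c\,\omega(x).$$

*Proof.* Take the measure
$$e^{-|\nu|^2/(2(R^2-1))}\Bigl[\{1-(1+|\nu|^2)^{-\eta}\}\,d\nu+c_0(\delta_{\nu_0}+\delta_{-\nu_0})\Bigr].$$
Put $k=1-R^{-2}\in[3/4,1]$, and let $U$ be standard normal. Completing the square gives $p=e^{-|x|^2/(2R^2)}(F_0+c_0F_1)$, where
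$$F_0=k^{m/2}\bigl\{1-\mathbb E(1+|kx+\sqrt kU|^2)^{-\eta}\bigr\},\qquad F_1=2\varphi(\nu_0/\sqrt k)\,e^{-k|x|^2/2}\cosh(\nu_0\cdot x).$$
Both functions are bounded uniformly in $R$. The formula $(1+y)^{-\eta}=\Gamma(\eta)^{-1}\int_0^\infty v^{\eta-1}e^{-v(1+y)}dv$ gives
$$x\cdot\nabla F_0=\frac{2k^{m/2+2}|x|^2}{\Gamma(\eta)}\int_0^\infty\frac{v^\eta e^{-v}}{(1+2kv)^{m/2+1}}\exp\Bigl(-\frac{vk^2|x|^2}{1+2kv}\Bigr)dv .$$
Restricting to $v\le\min\{1,|x|^{-2}\}$ shows that this is at least $c\,\omega(x)$. Also $x\cdot\nabla F_1\ge-|x|^2F_1\ge-C\omega(x)$. A small $c_0$ completes the proof. ∎

If $\gamma=0$, the upper bound follows from $\Delta\le\operatorname{tr}W$. Assume $\gamma>0$, so that every $R_j\ge2$ for small $\varepsilon$. Choose $\eta\in(0,1/2)$ with $(1-\eta)\ell_j\ge(1+\eta)\ell_i$ for all $i<j$.

Let $\pi$ be the product of the priors from Lemma C.1, with radii $R_j$ and atoms at $P_j\mu_0$. By (9), its mass is at most $C\varepsilon^{\gamma-1}$. If $\Delta\ge-\varepsilon$, then (6) gives
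$$c\{\Delta(\mu_0)+\varepsilon\}\le\int(\Delta+\varepsilon)\,d\pi\le C\varepsilon^\gamma+\int p(z)\sup_t\Psi_t(z)_+\,dz,\tag{10}$$
where
$$\Psi_t=\sum_iw_is_i\bigl\{2|z_i|^2/R_i^2-s_i|z_i|^2-c\,\omega(z_i)\bigr\}.$$

Suppose $\Psi_t(z)>0$. Some index then satisfies $s_j\le4/R_j^2$; take the smallest such $j$. With $Y=1+\sum_{k\ge j}|z_k|^2/R_k^2$,
$$0<\Psi_t\le Cs_jY-c\sum_{i<j}\bigl\{s_i^2|z_i|^2+s_i\omega(z_i)\bigr\}.$$
Fix $i<j$. If $|z_i|\le1$, this gives $|z_i|^2\le CYs_j/s_i$. If $|z_i|>1$, the inequality $A+A'\ge A^{2\eta}A'^{\,1-2\eta}$ bounds the $i$th summand below by $s_i^{1+2\eta}|z_i|^{2\eta}$. Our choice of $\eta$ then gives
$$|z_i|^{2\eta}\le CYs_j/s_i^{1+2\eta}\le CY(s_j/s_i)^\eta .$$
Since $s_j/s_i=s_j^{1-\ell_i/\ell_j}$, in both cases
$$|z_i|^2\le CY^{1/\eta}R_j^{-2(1-\ell_i/\ell_j)}.$$

So, given $(z_k)_{k\ge j}$, the slower blocks lie in a set of volume at most $CY^{d/(2\eta)}R_j^{-b_j}$ that does not depend on $t$. Also $\Psi_t\le CYR_j^{-2}$ and $p\le Ce^{-Y/2}$. By (9), the last integral in (10) is at most
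$$C\sum_jR_j^{-2-b_j}\prod_{k\ge j}R_k^{m_k}=CJ\varepsilon^\gamma.\qquad∎$$

#### C.2.2 Lower bound in Theorem 4.1

Put $\Lambda=\log(1/\varepsilon)$ and $\kappa=\Lambda^{-4}$.

**Step 1: elementary rules.** Take $\tau_i\in(0,1)$ and put $e_i=1-\tau_i$. Consider the rule that stops at a fixed time with probability $\exp\{-\sum_i\tau_i|z_i|^2/(2e_i)\}$, and otherwise takes $T=\infty$. Tilting by this weight turns the law of $z_i$ into $\mathcal N(e_i\mu_i,e_iI)$. Its gain is therefore exactly
$$\Bigl(\prod_ie_i^{m_i/2}\exp\bigl(-\tfrac12\tau_i|\mu_i|^2\bigr)\Bigr)\sum_i2w_is_ie_i\Bigl\{m_i-\tau_i|\mu_i|^2-\frac{s_i}2\bigl(m_i+e_i|\mu_i|^2\bigr)\Bigr\}.\tag{11}$$

**Step 2: choice of parameters.** Fix $A\ge1$ with $A(\ell_k/\ell_j-1)\ge2$ for all $k>j$. For each $j$ and $\tau\in[R_j^{-2},1]$, put $h=\min\{\tau,R_{j+1}^{-2}\}$. Use the first integer time at which $s_j\le\kappa^Ah$. At that time $s_j\ge c\kappa^Ah$, and $s_k/s_j\le\kappa^2$ for $k>j$.

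Set $\bar\tau_i=1$ for $i<j$, $\bar\tau_j=\tau$, and $\bar\tau_k=R_k^{-2}$ for $k>j$. Choose
$$e_i=\kappa^2s_j/s_i\quad(i<j),\qquad\tau_i=(1-\kappa)\bar\tau_i\quad(i\ge j).$$
Let $\Delta_{j,\tau}$ be the resulting gain. Put $Q=\sum_i\bar\tau_i|\mu_i|^2$ and
$$Z_{j,\tau}=2w_js_je_j\prod_ie_i^{m_i/2}\ \ge\ \Lambda^{-C_1}h^{1+b_j/2}.\tag{12}$$
The inequality uses $\prod_{i<j}(s_j/s_i)^{m_i/2}=s_j^{b_j/2}$ and $e_i\ge\kappa$ for $i\ge j$.

These choices give:

- $(1-\kappa)\bar\tau_i\le\tau_i\le\bar\tau_i$ and $s_i\le\bar\tau_i$ for all $i$;
- $s_j\le\kappa\tau$;
- $s_ie_i\le\kappa s_je_j$ for $i\ne j$.

Thus (11) becomes
$$\Delta_{j,\tau}/Z_{j,\tau}=e^{-Q'/2}\bigl\{m_j-\tau|\mu_j|^2+O(\kappa(1+Q))\bigr\},\qquad(1-\kappa)Q\le Q'\le Q .$$
Put $a_j=m_j-1/\Lambda$. For small $\varepsilon$ and every $\mu$,
$$\Delta_{j,\tau}/Z_{j,\tau}\ge e^{-Q/2}(a_j-\tau|\mu_j|^2)-\varepsilon^2.\tag{13}$$
Indeed, if $Q\le12\Lambda$, all errors together are $e^{-Q/2}O(\kappa\Lambda^2)$, and $\kappa\Lambda^2=o(1/\Lambda)$. If $Q>12\Lambda$, both exponential terms are $O((1+Q)e^{-Q/4})=o(\varepsilon^2)$.

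**Step 3: mixing.** Put $g_0=\varepsilon\Lambda^{-C_1-2}$ and $g_j=g_{j-1}R_j^{a_j}$. Since $R_j^{1/\Lambda}\le\sqrt e$, (9) gives $g_j\asymp\varepsilon^{\gamma_j}\Lambda^{-C_1-2}$. Draw the elementary rule $(j,\tau)$ from the measure
$$\frac{g_j\,\tau^{a_j/2-1}}{2Z_{j,\tau}}\,d\tau,\qquad\tau\in[R_j^{-2},1],$$
and assign the remaining probability to $T=\infty$.

We check that this measure has mass at most one. By (9), the inequality $\varepsilon^{\gamma_j}\tau^{m_j/2}\le\tau^{1+b_j/2}$ holds at both endpoints of the interval, hence throughout it. Also $\varepsilon^{\gamma_j}\le R_{j+1}^{-2-b_j}$, by (9) and $b_{j+1}\ge b_j$; this is trivial for $j=J$. Hence $\varepsilon^{\gamma_j}\tau^{m_j/2}\le h^{1+b_j/2}$. By (12) and $\tau^{a_j/2}\le\sqrt e\,\tau^{m_j/2}$, the total mass is at most
$$C\Lambda^{-2}\sum_j\int_{R_j^{-2}}^1\frac{d\tau}\tau\le\frac C\Lambda .$$

**Step 4: telescoping.** Define
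$$H_j(\mu)=\exp\Bigl\{-\frac12\sum_{i\le j}|\mu_i|^2-\frac12\sum_{k>j}|\mu_k|^2/R_k^2\Bigr\}.$$
At level $j$, the function $e^{-Q/2}$ equals $H_j$ at $\tau=1$ and $H_{j-1}$ at $\tau=R_j^{-2}$. Moreover,
$$\frac{d}{d\tau}\bigl(\tau^{a_j/2}e^{-Q/2}\bigr)=\frac12\tau^{a_j/2-1}e^{-Q/2}(a_j-\tau|\mu_j|^2).$$
Integrating (13), the mixed rule satisfies
$$\Delta(\mu)\ge\sum_j(g_jH_j-g_{j-1}H_{j-1})-C\varepsilon^2\ge g_Je^{-|\mu|^2/2}-\varepsilon .$$
Thus $\Delta\ge-\varepsilon$ everywhere. Since $\gamma\le1/2$, the first term dominates at $\mu_0$ for small $\varepsilon$. This proves the lower bound. ∎

### C.3 Proofs for Sec. 5

Put $x=L^{-1}z$ and $\zeta=L^\top\xi$. Then $\|\xi\|_W=|\zeta|$ and $\operatorname{div}_z(W\bar\xi)=\operatorname{div}_x(L^\top\bar\xi)$.

#### C.3.1 Proof of Theorem 5.1(1)

Randomizing over a bounded window of times lets us adjust the $d$ shrinkage factors separately.

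**Lemma C.2 (Mixing nearby times).** *There are $\sigma_1,\dots,\sigma_d>0$ and $C$, depending only on the rates, with the following property. For $t\ge C$, $0\le p\le1/C$ and $v\in[1/2,2]^d$, some law of $T$ on $\mathbb N_0\cup\{\infty\}$, measurable in $(t,p,v)$, satisfies*
$$\mathbb E\,s_i(T)=p\,\sigma_iv_ie^{-t\ell_i},\qquad\mathbb E\,s_i(T)^2\le Cp\,e^{-2t\ell_i}\qquad\text{for all }i.$$

*Proof.* For large $M$, put $\sigma_i=e^{M\ell_i^2/2}$, $T_k=\lceil t-M\ell_k\rceil$ and $A_{ik}=e^{(t-T_k)\ell_i}/\sigma_i$. Then
$$A_{ik}/A_{kk}\le\exp\{|\ell_i-\ell_k|-M(\ell_i-\ell_k)^2/2\}.$$
After each column is divided by its diagonal entry, $A$ is arbitrarily close to the identity, uniformly in $t$. For a fixed large $M$, the vector $A^{-1}v$ is therefore positive and bounded. Set $\mathbb P(T=T_k)=p(A^{-1}v)_k$, and put the remaining mass at $\infty$. ∎

Fix $j$ with $D:=D_j>2$. Write $c_i=c_{ji}$ and $\eta=(D-2)/2$. The sequence $c_i$ increases strictly up to $c_j=1$ and then decreases strictly.

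**Step 1: a field on a tube.** Let $\beta_i$, $i\ne j$, be nonzero numbers to be chosen. For $u>u_0$ and $\omega\in(-\delta,\delta)^{d-1}$, parametrize a tube by $x_j=u$ and
$$x_i=(\beta_i+\omega_i)u^{c_i}\quad(i<j),\qquad x_k=\beta_k\int_1^uy^{c_k-1}dy+\omega_ku^{(c_k)_+}\quad(k>j).$$
This map is injective, with Jacobian $u^{D-1}$. Take a nonzero smooth function $0\le\chi(\omega)\le1$ with compact support in the cube. Put $f(u)=u^\eta-u_0^\eta$, and define
$$V=f(u)\chi(\omega)u^{1-D}\,\partial_ux$$
on the tube, with $V=0$ elsewhere. This field is locally Lipschitz with polynomially bounded derivative. The change-of-variables formula for the divergence gives, on the tube,
$$\operatorname{div}_xV=f'(u)\chi(\omega)u^{1-D}\ge\eta V_j/u.\tag{14}$$

**Step 2: the required shrinkage factors.** We want a rule with $\bar\xi=L^{-\top}V$. As $u\to\infty$, the vector $\partial_ux$ tends to the $j$th coordinate vector, uniformly in $\omega$. Triangularity and the ordering of the $c_i$ give, wherever $V_j>0$:

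- For $i\le j$, $\ \bar\xi_i=V_j\{(L^{-1})_{ji}+o(1)\}$.
- For $k>j$, $\ \bar\xi_k=V_jL_{kk}^{-1}\{\beta_k+O(\delta)+o(1)\}u^{c_k-1}$.
- For $i<j$, $\ z_i=L_{ii}\{\beta_i+O(\delta)+o(1)\}u^{c_i}$.
- For $k\ge j$, $\ z_k=\{L_{kj}+o(1)\}u$.

Hence, for every $i$,
$$\bar\xi_i/z_i=V_j\,u^{1-2\ell_i/\ell_j}\{h_i+O(\delta)+o(1)\},$$
where
$$h_i=\frac{(L^{-1})_{ji}}{L_{ii}\beta_i}\ \ (i<j),\qquad h_j=L_{jj}^{-2},\qquad h_k=\frac{\beta_k}{L_{kk}L_{kj}}\ \ (k>j).$$

**Step 3: realizing them.** Fix $\kappa>0$. Since $W$ is fully coupled, we can choose the $\beta_i$ so that $h_i=h_j\kappa^{\ell_i/\ell_j-1}\sigma_i/\sigma_j$. Define $t$ and $p$ by
$$e^{-t\ell_j}=\kappa u^{-2},\qquad p=\frac{h_jV_ju}{\kappa\sigma_j}.$$
For small $\delta$ and large $u_0$, we get $\bar\xi_i/z_i=p\sigma_iv_ie^{-t\ell_i}$ with $v_i\in[1/2,2]$. Moreover $t$ is large, $p=O(u^{-\eta})$ is small, and $|\partial_ux|\le2$.

Lemma C.2 now supplies a rule with the required $\bar\xi$. Take $T=\infty$ wherever $V=0$. Elsewhere,
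$$\mathbb E[|\zeta|^2\mid z]\le Cp\sum_ie^{-2t\ell_i}z_i^2\le C|\bar\xi|^2/p\le C_2\kappa V_j/u .$$
The constant $C_2$ depends only on $W$ and the rates, so we may take $\kappa=\eta/C_2$ from the start. By (5) and (14), $\Delta(\mu)\ge\eta\,\mathbb E_\mu[V_j/u;\,V\neq0]>0$ for every $\mu$. ∎

#### C.3.2 Proof of Theorem 5.1(2)

Take a safe rule, and rescale so that $W\succeq I$. We have $\zeta=B_Tx$ with $B_t=L^\top S_tL$. Uniformly in finite $t$,
$$|(B_t)_{il}|\le Cs_{\max(i,l)},\qquad v^\top B_tv\ge c\sum_is_iv_i^2,\qquad|B_tv|\ge c\max_is_i|v_i|.\tag{15}$$
These bounds hold because $L$ is lower triangular and $s_1\ge\dots\ge s_d$. In particular, $S_t^aLS_t^{-a}$ and its inverse are uniformly bounded for $a=1/2$ and $a=1$.

**Step 1: the prior.** Put $e_{jk}=(c_{jk})_++\eta$ for $1\le j<k$, and $e_{0k}=\eta$. Choose $\eta\in(0,1)$ so small that $\bar e:=\max e_{jk}<1$ and $D^\star+3d\eta<2$. Let $R_0=\infty$ and $R_j=R^{\eta^{j-1}}$ for $1\le j\le d$. We will let $R\to\infty$.

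Define continuous widths $h_k$ by $h_k=R_k$ on $[0,R_k]$ and
$$uh_k'(u)/h_k(u)=e_{jk}\quad\text{on }(R_{j+1},R_j),\qquad j=k-1,\dots,0 .$$
For $\nu\in\mathbb R^d$ and $u=|\nu|$, put
$$N(\nu)=\max_k\frac{|\nu_k|}{h_k(u)},\qquad\chi=\min\{1,(2-N)_+\}.$$

Fix a small $\kappa>0$, depending only on $W$, and $A>1$ with $2\sqrt d\,A^{\bar e-1}\le\kappa$. Since $h_k(u)\le u(u/R_k)^{\bar e-1}$ for $u\ge R_k$,
$$N<2\ \text{ and }\ u>AR_{j+1}\quad\Longrightarrow\quad|\nu_{>j}|\le\kappa u.\tag{16}$$
Taking $j=0$ shows that $\chi=0$ for $u>AR_1$. Also $\chi=1$ for $u\le R_d$. Because $e_{jk}$ is nondecreasing in $j$ and $R_{j+1}=R_j^\eta$,
$$A^{-1}u^{e_{jk}}\le h_k(u)\le AR_j^{e_{jk}+\eta}\qquad(1\le j<k,\ \ 1\le u\le AR_j).\tag{17}$$

Fix $q$ with $(q-2)\eta/2\ge d+1$. Give $\nu$ the density $\chi^q$, and let $L^{-1}\mu\mid\nu\sim\mathcal N(\nu,I-(L^\top L)^{-1})$. The marginal density of $x$ is then $\chi^q*\varphi$.

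**Step 2: reduction to the region where $\chi$ varies.** For large $R$, the set $\{1<N<2\}$ is covered by the disjoint shells
$$\mathcal A_j=\{AR_{j+1}<u<R_j\}\quad(1\le j<d),\qquad\mathcal B_j=\{R_j\le u\le AR_j\}\quad(1\le j\le d).$$
Almost everywhere on this set, the maximum defining $N$ is attained at a unique index $k$. With $\mathbf e_k$ the $k$th coordinate vector,
$$\nabla N=\pm\frac{\mathbf e_k}{h_k}-b\,\frac{\nu}{u^2},\qquad b=\frac{Nuh_k'}{h_k}\in[\eta,2].$$

On $\mathcal A_j$, the ratios $|\nu_i|/h_i$ with $i\le j$ are below one. Hence $k>j$, and $\chi$, $k$ and $b$ are invariant under orthogonal maps of $\nu_{\le j}$. Likewise, on $\mathcal B_j$ we have $k\ge j$, with invariance under orthogonal maps of $\nu_{<j}$.

When integrating against $\varphi(x-\nu)$, (7) lets us replace the vector $\nu$ in $\nabla N$ by
$$\tilde\nu=(\lambda x_{\le j},\nu_{>j})\ \text{ on }\mathcal A_j,\qquad\tilde\nu=(\lambda x_{<j},\nu_{\ge j})\ \text{ on }\mathcal B_j .$$
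Here $\lambda=|\nu'|\psi(|\nu'||x'|)/|x'|\ge0$, where primes denote the averaged coordinates, and $|\tilde\nu|\le u$. Put
$$g=\pm\frac{\mathbf e_k}{h_k}-b\frac{\tilde\nu}{u^2},\qquad I_t=\chi^{q-1}\Bigl(2q\,\zeta\cdot g-\frac12\chi|\zeta|^2\Bigr)\quad\text{with }\zeta=B_tx .$$
Apply (6) in the $x$ coordinates, and keep half of the quadratic term on the left:
$$\frac12\int\mathbb E[|\zeta|^2\mid x]\,(\chi^q*\varphi)(x)\,dx\le\iint_{1<N<2}\sup_t(I_t)_+\,\varphi(x-\nu)\,d\nu\,dx.\tag{18}$$
As $R\to\infty$, $\chi^q*\varphi\to1$ pointwise. By Fatou's lemma, it suffices to show that the right side tends to zero.

**Step 3: negligible regions.** Since $|g|\le C$, maximizing over $\zeta$ gives $I_t\le C\chi^{q-2}$. Where $\chi\le u^{-\eta/2}$, this is at most $Cu^{-d-1}$, whose integral over $u>R_d$ tends to zero. The region $|x-\nu|>u^\eta$ also contributes $o(1)$, by the Gaussian tail.

From now on, assume that $\nu\in\mathcal A_j\cup\mathcal B_j$, $\chi>u^{-\eta/2}$, $|x-\nu|\le u^\eta$ and $I_t>0$. By (16), for large $R$ we have $|x|\le2u$, $|x_{\le j}|\ge u/2$ and $|x_{>j}|\le2\kappa u$. Then (15) and $I_t>0$ give
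$$|\zeta_k|\le Cs_ku,\qquad cs_j^2u^2\le|\zeta|^2\le Cu^{\eta/2}\,\zeta\cdot g.\tag{19}$$

Put $\theta=u/h_k$. We claim that, for $k>j$, any fixed constants $c,C$ and large $R$, the inequalities
$$s_k\theta\ge cs_j\qquad\text{and}\qquad\zeta\cdot g\le Cs_k\theta\tag{20}$$
cannot both hold.

To see this, let $a=\min\{\ell_k/\ell_j,3/2\}$. Then $s_k\le s_j^a$, and (17) gives $\theta\le Au^{2(a-1)-\eta}$. The first inequality in (20) forces $s_ju^2\ge c$. The second, together with (19), forces $(s_ju^2)^{2-a}\le Cu^{-\eta/2}$. These are incompatible for large $u$.

**Step 4: the shells $\mathcal A_j$.** Here $\lambda\in[1/2,2]$ for large $R$. By (15) and (16),
$$\tilde\nu\cdot\zeta\ge\lambda\,x_{\le j}^\top B_tx_{\le j}-C\kappa s_ju^2\ge cs_ju^2,$$
where subvectors are padded with zeros. The constants in this display depend only on $W$, which determines how small $\kappa$ must be.

It follows that $0<\zeta\cdot g\le Cs_k\theta-cs_j$. This implies both inequalities in (20), a contradiction. So these shells contribute nothing further.

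**Step 5: the shells $\mathcal B_j$.** Since $\lambda\ge0$ and $B_t\succeq0$, (15) gives $\tilde\nu\cdot\zeta\ge-Cs_ju^2$. Hence $\zeta\cdot g\le C(s_k\theta+s_j)$.

If $k=j$, then $\theta\le A$. If $k>j$, then $s_k\theta<s_j$, since otherwise (20) would hold. In both cases $\zeta\cdot g\le Cs_j$, so $I_t\le Cs_j$. Now (15), (17) and (19) yield $s_j\le CR_j^{\eta-2}$ and
$$|x_i|\le CR_j^\eta s_j^{-c_{ji}/2}\ \ (i<j),\qquad|x_j|\le CR_j,\qquad|x_l|\le CR_j^{(c_{jl})_++2\eta}\ \ (l>j).$$

Put $E=\sum_{i<j}c_{ji}$. Then $E\le D_j-1<1$, so $1/2<1-E/2\le d$. Split the supremum over $t$ into dyadic ranges $s_j\in(s/2,s]$. In each range, $x$ lies in the box just described, and the integral of $\varphi(x-\nu)$ over $\nu$ is at most one. The contribution of $\mathcal B_j$ to (18) is therefore at most
$$C\sum_{\text{dyadic }s\le CR_j^{\eta-2}}s^{1-E/2}\,R_j^{D_j-E+2d\eta}\le CR_j^{D_j-2+3d\eta}\longrightarrow0 .$$
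Thus $\zeta=0$ almost surely. Since $B_t$ is invertible for finite $t$, we conclude that $T=\infty$ almost surely. ∎
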